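# Set union knapsack with bounded frequency: a conditionally optimal approximation factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arulselvan gave a $(1-e^{-1/d})$-approximation for the set union knapsack problem when every element lies in at most $d$ items, and suggested that the right factor is $1/d$. For items of size at most $r$, with $r,d\ge2$ and $(r,d)\ne(2,2)$, we obtain the factor $\frac{r}{(r-1)d}$, which always exceeds $1/d$. The algorithm is deterministic, allows arbitrary nonnegative weights and profits, and runs in polynomial time even when $r$ and $d$ are part of the input. Assuming the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no larger constant is achievable for any fixed $r$ and $d$. Assuming the same hypothesis and $\mathsf P\ne\mathsf{NP}$, the best constant for fixed $d\ge2$ and unrestricted item size is exactly $1/d$.

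*Keywords:* approximation, set union knapsack, densest $k$-subhypergraph, Lagrangian relaxation, small-set expansion

## 1. Introduction

An instance of the Set Union Knapsack Problem (SUKP) has a set $U$ of $n$ elements with weights $w_e$, a set $\mathcal S$ of $m$ items with profits $p_i$, and a budget $B$. All these numbers are nonnegative rationals. Item $i$ requires a set $S_i\subseteq U$. For $X\subseteq\mathcal S$ write
$$U(X)=\bigcup_{i\in X}S_i,\qquad W(X)=\sum_{e\in U(X)}w_e,\qquad P(X)=\sum_{i\in X}p_i .$$
The goal is to maximize $P(X)$ subject to $W(X)\le B$, and $\mathrm{OPT}$ denotes the optimal value. Unit weights and profits give the densest $k$-subhypergraph problem, and items of size at most two give the quadratic knapsack problem. Throughout, $r\ge2$ bounds the size of each $S_i$, and $d\ge2$ bounds the *frequency* of each element, that is, the number of items containing it.

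Goldschmidt, Nehme and Yu [6] gave an exact exponential-time algorithm for SUKP. Arulselvan [2] adapted the greedy method of Khuller, Moss and Naor [8] to obtain the factor $1-e^{-1/d}$. He suggested $1/d$ as the true factor and left tightness open. The only improvement in terms of $d$ that we know of is due to Gandhi and Kortsarz [4]. They treat the case $d=2$ in which the items are the vertices of a simple graph and the elements are its edges, all of unit weight. They obtain the factor $1/2$ and show that it is best possible under the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [11]. Other work uses different parameters. Taylor [14] gives ratios polynomial in $n$ for fixed $r$. Ghoshal and Lee [5] study densest $k$-subhypergraph in terms of $k/n$. Pferschy and Schauer [10] give approximation schemes for quadratic knapsack on planar graphs and on graphs of bounded treewidth.

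We give a polynomial-time algorithm with approximation factor
$$\rho=\frac{r}{(r-1)d}\;>\;\frac1d\;>\;1-e^{-1/d}$$
whenever $(r,d)\neq(2,2)$ (Theorem 2.4). Since $r$ need not be constant, this requires no restriction beyond that of [2]. For $d=2$ and $r=3$, for example, the guarantee of [2] rises from about $0.39$ to $3/4$. For $r=2$ and $d\ge3$ it more than doubles, to $2/d$. The excluded case $r=d=2$ has $\rho=1$ and contains the ordinary knapsack problem; there our algorithm is an approximation scheme.

We also prove matching bounds under SSEH. For fixed $r$ and $d$, the factor $\rho+\varepsilon$ is NP-hard to achieve under randomized reductions (Theorem 3.3). For fixed $d$ and unrestricted item size, the factor $1/d+\varepsilon$ is NP-hard to achieve under deterministic reductions (Theorem 3.4). Both bounds hold with unit weights and profits.

Two ingredients of the algorithm are standard. One is partial enumeration [13, 8, 2]. The other is Lagrangian relaxation, which has been combined with enumeration for partial covering problems [9]. The new ingredient is a rounding procedure that adds items along non-backtracking walks, so that consecutive items share an element.

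## 2. Algorithm and Analysis

For $G\subseteq\mathcal S$ and $R\subseteq\mathcal S\setminus G$, the *residual instance of $G$ on $R$* has the items of $R$, with each $S_i$ replaced by $S_i\setminus U(G)$. In this instance a set $X\subseteq R$ has weight $W(G\cup X)-W(G)$, and the bounds $r$ and $d$ remain valid. We write $w(S_i)=\sum_{e\in S_i}w_e$.

The algorithm first guesses a few of the most profitable items of an optimal solution. It then finds a multiplier $\lambda$ and two nested maximizers $A\subset A'$ of $P-\lambda W$, of which only $A$ fits the budget. Finally it grows $A$ towards $A'$ in batches until the budget runs out.

Each batch comes from the following structure on a (residual) instance with item set $R$. Call an element *shared* if it lies in at least two items of $R$. Give each item $i$ exactly $r$ *ports* $(i,a)$, where $a\in\mathbb Z_r$. Label them so that each shared element of $S_i$ appears on exactly one port of $i$. The other ports are *blank*, and a blank label has weight $0$. The *value* of a port of $i$ with label $e$, possibly blank, is
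$$p_i-\rho\lambda\bigl(w(S_i)-w_e\bigr).$$

For each shared element $e$, fix a cyclic order of the items containing it. Consider the port of $i$ labelled $e$. Let $i'$ be the item after $i$ in this order, and let $(i',b)$ be the port of $i'$ labelled $e$. The *successor* of the port of $i$ is $(i',b+1)$. Blank ports have no successor.

The successor map is a permutation of the labelled ports followed by a permutation of all ports, so it is injective. It therefore partitions the ports into directed cycles and directed paths, and each path ends at a blank port.

**WALK**$(R,\lambda)$

1. Choose a port such that, following successors from it, every partial sum of values is nonnegative.
2. Let $i_s$ and $e_s$ be the item and the label of the $s$-th port visited.
3. Let $t$ be the first index at which (a) $e_t$ is blank, or (b) $e_t\in\{e_1,\dots,e_{t-1}\}$, or (c) $i_{t+1}\in\{i_1,\dots,i_t\}$.
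4. Return $i_1,\dots,i_t$.

**ROUND**$(\mathcal S,B)$

1. Discard the items of profit $0$. If now $W(\mathcal S)\le B$, return $\mathcal S$.
2. Compute $\lambda,A,A'$ as in Lemma 2.1, and set $G=A$.
3. Run WALK with multiplier $\lambda$ on the residual instance of $G$ on $A'\setminus G$, obtaining $i_1,\dots,i_t$.
4. For $s=1,\dots,t$: if $W(G\cup\{i_s\})>B$, return $G$; otherwise add $i_s$ to $G$.
5. Go to Step 3.

**MAIN**$(h)$

1. Record every feasible set of fewer than $h$ items.
2. For each feasible set $Y$ of exactly $h$ items, let $R_Y=\{i\notin Y:p_i\le\min_{j\in Y}p_j\}$. Run ROUND on the residual instance of $Y$ on $R_Y$, with budget $B-W(Y)$. Record the union of $Y$ and the output.
3. Return the most profitable recorded set.

We begin with a standard fact about the relaxation.

**Lemma 2.1.** *Suppose all profits are positive and $W(\mathcal S)>B$. In polynomial time one can find $\lambda>0$ and sets $A\subset A'$, both maximizing $P(X)-\lambda W(X)$ over $X\subseteq\mathcal S$, such that $W(A)\le B<W(A')$.*

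*Proof.* Let $F(\lambda)=\max_X\{P(X)-\lambda W(X)\}$. We use the network of Rhys [12]. It has an arc of capacity $p_i$ from the source to each item $i$, arcs of infinite capacity from $i$ to the elements of $S_i$, and an arc of capacity $\lambda w_e$ from each element $e$ to the sink. A minimum cut has value $P(\mathcal S)-F(\lambda)$, and the items on its source side form a maximizer. Only the sink arcs depend on $\lambda$, and they do so linearly and monotonically. For such a network, all breakpoints of the minimum cut value can be computed in polynomial time [3].

The function $F$ is convex and piecewise linear. Its slope is $-W(\mathcal S)<-B$ near $0$, and is $0$ for large $\lambda$. Let $\lambda>0$ be the first breakpoint after which the slope is at least $-B$. The two adjacent linear pieces give maximizers $X,X'$ at $\lambda$ with $W(X)\le B<W(X')$. Since $P-\lambda W$ is supermodular, $A=X\cap X'$ and $A'=X\cup X'$ are also maximizers. Monotonicity of $W$ gives the required inequalities. □

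The next lemma is where the factor $\rho$ arises. A complete batch has no additive loss, so losses do not accumulate over batches.

**Lemma 2.2.** *Consider an instance with nonempty item set $R$, and let $\lambda>0$ satisfy $P(R)\ge\lambda W(R)$. Let $\omega\ge0$ bound the weights of the elements of $U(R)$. Then WALK is well defined, runs in time polynomial in the instance size and $r$, and returns $t\ge1$ distinct items. The sets $X_s=\{i_1,\dots,i_s\}$ satisfy*
$$P(X_s)\ge\rho\lambda\bigl(W(X_s)-\omega\bigr)\quad(1\le s\le t),\qquad P(X_t)\ge\rho\lambda W(X_t).$$

*Proof.* Let $d_e$ be the frequency of $e$ in $R$. The values of all ports add up to
$$rP(R)-\rho\lambda\sum_{e\in U(R)}c_ew_e,$$
where $c_e=(r-1)d_e$ if $e$ is shared and $c_e=r$ otherwise. In both cases $c_e\le(r-1)d=r/\rho$. The total is thus at least $r(P(R)-\lambda W(R))\ge0$, and some path or cycle $q_1,\dots,q_L$ has nonnegative total value.

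We now apply the familiar argument of the cycle lemma. Let $\sigma_j$ be the total value of $q_1,\dots,q_j$, so that $\sigma_L\ge0=\sigma_0$. Choose $j\in\{0,\dots,L-1\}$ minimizing $\sigma_j$, and start at $q_{j+1}$. Every partial sum from there has the form $c\sigma_L+\sigma_l-\sigma_j$, with $c\ge0$ and $0\le l<L$, and is therefore nonnegative. This implements Step 1, and gives
$$P(X_s)\ge\rho\lambda\sum_{j=1}^s\bigl(w(S_{i_j})-w_{e_j}\bigr)\tag{1}$$
as long as $i_1,\dots,i_s$ are distinct.

The index $t$ exists and is at most $|R|$. By its minimality, $i_1,\dots,i_t$ are distinct items and $e_1,\dots,e_{t-1}$ are distinct elements. Whenever $e_j$ is not blank, the definition of the successor gives
$$e_j\in S_{i_j}\cap S_{i_{j+1}},\qquad i_{j+1}\ne i_j,\qquad e_{j+1}\ne e_j .\tag{2}$$
The last relation holds because $r\ge2$ and no element labels two ports of one item.

Let $n_e(X)$ be the number of items of $X$ containing $e$. Then
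$$W(X)=\sum_{i\in X}w(S_i)-\sum_{e\in U(X)}(n_e(X)-1)w_e .$$
Each of $e_1,\dots,e_{s-1}$ lies in at least two items of $X_s$, so
$$W(X_s)\le\sum_{j=1}^sw(S_{i_j})-\sum_{j=1}^{s-1}w_{e_j}.\tag{3}$$
The first assertion follows from (1), (3) and $w_{e_s}\le\omega$.

For the second assertion, it suffices to show that when $s=t$ we may subtract a further $w_{e_t}$ in (3).

- In case (a), $w_{e_t}=0$.
- In case (b), $e_t=e_j$ for some $j<t$, and (2) forces $j\le t-2$. Then $e_t$ lies in the three distinct items $i_j,i_{j+1},i_t$, so its weight may be subtracted twice.
- If only (c) holds, then $e_t$ differs from $e_1,\dots,e_{t-1}$ and lies in the two distinct items $i_t,i_{t+1}$ of $X_t$. □

**Lemma 2.3.** *On an instance with all profits at most $p_{\max}$, ROUND returns a feasible set $G$ with*
$$P(G)\ge\rho\,\mathrm{OPT}-3p_{\max}.$$

*Proof.* A set returned in Step 1 is optimal, so suppose ROUND reaches Step 2. We use three consequences of the maximality of $A$ and $A'$.

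First, comparing $A$ with an optimal solution gives
$$\mathrm{OPT}\le P(A)+\lambda(B-W(A)).\tag{4}$$

Second, $P(A'\setminus G)\ge\lambda(W(A')-W(G))$ for every $G\subseteq A'$. The current set $G$ is always feasible and $A'$ is not, so $A'\setminus G\neq\emptyset$. Hence Lemma 2.2 applies at every call to WALK. Each completed batch adds an item, so ROUND returns after at most $m$ calls.

Third, let $e\in U(A')$. Removing from $A'$ the items containing $e$ lowers the weight by at least $w_e$ and the profit by at most $dp_{\max}$. Thus $\lambda w_e\le dp_{\max}$. In every call we may therefore take $\omega=dp_{\max}/\lambda$, for which
$$\rho\lambda\omega=\frac r{r-1}p_{\max}\le2p_{\max}.$$

Let $G^+$ consist of the returned set $G$ and the item that did not fit. Then $W(G^+)>B$, and $G^+\setminus A$ consists of some complete batches followed by a prefix of one more batch. Add the inequalities of Lemma 2.2 for these batches and this prefix. The residual weights telescope, and we obtain
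$$P(G^+)-P(A)\ge\rho\lambda\bigl(W(G^+)-W(A)\bigr)-2p_{\max}.$$
Since $\rho\le1$, inequality (4) now gives
$$P(G)\ge P(A)+\rho\lambda(B-W(A))-3p_{\max}\ge\rho\,\mathrm{OPT}-3p_{\max}.\qquad\square$$

**Theorem 2.4.** *Let $r,d\ge2$ with $(r,d)\ne(2,2)$. For SUKP with item size at most $r$ and frequency at most $d$, MAIN$(12)$ is a deterministic $\frac r{(r-1)d}$-approximation. Its running time is polynomial, with an exponent independent of $r$ and $d$. For $r=d=2$ and $0<\varepsilon<1$, MAIN$(\lceil3/\varepsilon\rceil)$ is a $(1-\varepsilon)$-approximation.*

*Proof.* Since $\rho$ decreases with $r$, we may assume $r\le\max\{3,n\}$. MAIN$(h)$ makes at most $m^h$ calls to ROUND, and each takes polynomial time.

Let $O$ be an optimal solution. If $|O|<h$, it is recorded in Step 1. Otherwise let $Y$ consist of its $h$ most profitable items. In the corresponding residual instance $O\setminus Y$ is feasible, and all profits are at most $P(Y)/h$. By Lemma 2.3, the set recorded for $Y$ is feasible and has profit at least
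$$P(Y)+\rho P(O\setminus Y)-\frac3hP(Y)=\rho\,\mathrm{OPT}+\Bigl(1-\rho-\frac3h\Bigr)P(Y).$$
If $(r,d)\ne(2,2)$, then $\rho\le3/4$, so the last term is nonnegative for $h=12$. If $r=d=2$, then $\rho=1$ and the profit is at least $(1-3/h)\mathrm{OPT}$. □

## 3. Tightness

Let $H$ be a $D$-regular graph on a set $V$ of $N$ vertices. Let $K$ be its adjacency matrix divided by $D$, so that $K$ is symmetric and doubly stochastic. The *expansion* of a nonempty set $T\subseteq V$ is $1-\mathbf 1_T^{\top}K\mathbf 1_T/|T|$.

**Small-Set Expansion Hypothesis** ([11]). *For every $\eta>0$ there is $\delta>0$ such that, given a regular graph $H$ and $k=\delta N$, it is NP-hard to distinguish the following cases.*

- *Yes: some set of $k$ vertices has expansion at most $\eta$.*
- *No: every set of $k$ vertices has expansion at least $1-\eta$.*

Small instances can be solved by enumeration. We therefore assume that $N$ is large and that $k\ge2$ is an integer.

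**Lemma 3.1.** *In the No case, $f^{\top}Kg\le9\eta k$ for all $f,g\in[0,1]^V$ with $\sum_uf_u\le k$ and $\sum_vg_v\le k$.*

*Proof.* The polytope of such vectors has $0/1$ vertices. By bilinearity we may assume that $f$ and $g$ are indicators of sets of size at most $k$. Split each set into three parts of size at most $\lfloor k/2\rfloor$. Each of the nine pairs of parts lies in a set $T$ of size $k$, and so contributes at most $\mathbf 1_T^\top K\mathbf 1_T\le\eta k$. □

Fix $r,d\ge2$ and put $M=rdDN^3$. We build a random bipartite multigraph $\Gamma$, whose edges we call *wires*.

For each $u\in V$, create a set $I_u$ of $M/r$ items and a set $E_u$ of $M/d$ elements. For each ordered pair $(u,v)$, create $MK_{uv}$ wires of type $(u,v)$. Distribute the $M$ wires with first coordinate $u$ uniformly at random among the items of $I_u$, with $r$ to each item. Likewise distribute the $M$ wires with second coordinate $v$ among the elements of $E_v$, with $d$ to each element. These $2N$ choices are independent.

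In the No case, the subgraphs of $\Gamma$ of the relevant size have few more edges than a forest. The proof is a first-moment count of the kind used for the expansion of random regular graphs and random lifts [7, 1]; see also [15] for lossless expansion of iterated lifts. The additional point here is that Lemma 3.1 controls subgraphs that occupy a large fraction of some of the sets $I_u$ or $E_v$.

**Lemma 3.2.** *Let $\gamma>0$, $\tau=\exp(-4/\gamma)$ and $\eta\le\tau^3/36$. In the No case, the following holds with probability $1-o(1)$ as $N\to\infty$. Every subgraph of $\Gamma$ with $x\le kM/r$ items and $y\le kM/d$ elements has fewer than $x+y+\gamma kM$ wires.*

*Proof.* Suppose a subgraph within these size bounds has $z$ wires, where $z-x-y\ge\gamma kM$. Deleting a node of degree at most one does not decrease $z-x-y$. It is therefore enough to rule out such subgraphs of minimum degree at least two.

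The *profile* of a subgraph lists its numbers $x_u$ of items in $I_u$, $y_v$ of elements in $E_v$, and $z_{uv}$ of wires of type $(u,v)$. Fix a possible profile of a subgraph as above, and set
$$f_u=\frac{rx_u}M,\quad g_v=\frac{dy_v}M,\quad a_u=\sum_vz_{uv},\quad b_v=\sum_uz_{uv},$$
$$\alpha_u=\frac{a_u}2-x_u,\qquad\beta_v=\frac{b_v}2-y_v,\qquad\mu_{uv}=MK_{uv}\sqrt{f_ug_v}.$$
The vectors $f$ and $g$ satisfy the assumptions of Lemma 3.1. The degree condition gives $\alpha_u,\beta_v\ge0$, and
$$\sum_u\alpha_u+\sum_v\beta_v=z-x-y\ge\gamma kM.\tag{5}$$

The probability that $a_u$ specified wires all go to $x_u$ specified items of $I_u$ is at most $f_u^{a_u}$, and similarly for elements. Here $0^0=1$. Hence the probability $Q$ that some subgraph has this profile satisfies
$$\begin{aligned}
Q&\le\prod_u\binom{M/r}{x_u}f_u^{a_u}\;\prod_v\binom{M/d}{y_v}g_v^{b_v}\;\prod_{u,v}\binom{MK_{uv}}{z_{uv}}\\
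&\le\exp(x+y)\prod_uf_u^{\alpha_u}\prod_vg_v^{\beta_v}\prod_{u,v}\frac{\mu_{uv}^{z_{uv}}}{z_{uv}!}.
\end{aligned}\tag{6}$$
For the second line, write $a_u=x_u+\alpha_u+a_u/2$, use $\binom{M/r}{x_u}f_u^{x_u}\le\exp(x_u)$, and move the factor $f_u^{a_u/2}$ into the last product. Treat the elements in the same way.

Call a pair $(u,v)$ *heavy* if $f_u>\tau$ or $g_v>\tau$, and let $z^*$ be the sum of $z_{uv}$ over heavy pairs. In (6), use $\mu^j/j!\le\tau^j\exp(\mu/\tau)$ for heavy pairs, and $\mu^j/j!\le\exp(\mu)$ for the other pairs. In the first two products, bound each base $f_u$ or $g_v$ by $\tau$ if it is at most $\tau$, and by $1$ otherwise. The resulting exponent of $\tau$ is
$$\sum_{u:f_u\le\tau}\alpha_u+\sum_{v:g_v\le\tau}\beta_v+z^*.$$
This is at least $\gamma kM$ by (5), because each of $\sum_{u:f_u>\tau}\alpha_u$ and $\sum_{v:g_v>\tau}\beta_v$ is at most $z^*/2$. Thus
$$Q\le\tau^{\gamma kM}\exp\Bigl(x+y+\sum_{u,v}\mu_{uv}+\frac1\tau\sum_{(u,v)\text{ heavy}}\mu_{uv}\Bigr).\tag{7}$$

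We have $x+y\le kM$ and
$$\sum_{u,v}\mu_{uv}\le M\sum_{u,v}K_{uv}\frac{f_u+g_v}2\le kM.$$
By the Cauchy–Schwarz inequality and Lemma 3.1,
$$\begin{aligned}
\sum_{u:f_u>\tau}\sum_v\mu_{uv}
&\le M\Bigl(\sum_{u,v}K_{uv}f_u\Bigr)^{1/2}\Bigl(\sum_{u:f_u>\tau}\sum_vK_{uv}g_v\Bigr)^{1/2}\\
&\le M\sqrt k\,\sqrt{f^\top Kg/\tau}\;\le\;3kM\sqrt{\eta/\tau}\;\le\;\frac{\tau kM}2 .
\end{aligned}$$
The same bound holds for the pairs with $g_v>\tau$. Substituting in (7) gives
$$Q\le\exp(-4kM+3kM)=\exp(-kM).$$
There are at most $(M+1)^{N^2+2N}$ profiles. This number is $\exp(o(M))$ because $M\ge N^3$, so a union bound finishes the proof. □

**Theorem 3.3.** *Assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For fixed $r,d\ge2$ and $\varepsilon>0$, SUKP with item size at most $r$ and frequency at most $d$ has no polynomial-time $\bigl(\frac r{(r-1)d}+\varepsilon\bigr)$-approximation. This holds even with unit weights and profits, and with the sets $S_i$ distinct and of size exactly $r$.*

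*Proof.* Choose $\gamma>0$, and then $\eta<1/(2r)$ satisfying the condition of Lemma 3.2, so that
$$\frac{\rho+2\gamma}{1-2r\eta}<\rho+\varepsilon .$$
Given an instance $H$ of the problem in SSEH for this $\eta$, construct $\Gamma$. Let $S_i$ be the set of neighbours of item $i$. Use unit weights and profits, and the budget $B=kM/d$. Every element has frequency at most $d$.

Delete all items that lie on a cycle of length two or four in $\Gamma$. The remaining sets are distinct and have size $r$. For $\ell\in\{2,4\}$, at most $NM^\ell$ sequences of distinct wires have types that allow them to form an $\ell$-cycle starting at an item. Each does so with probability $O_{r,d}(M^{-\ell})$. The expected number of deleted items is therefore $O_{r,d}(N)$. By Markov's inequality, with probability $1-o(1)$ at most $\eta kM$ items are deleted.

In the Yes case, let $T$ be a set of $k$ vertices with expansion at most $\eta$. The set $\bigcup_{v\in T}E_v$ has exactly $B$ elements. At most $\eta kM$ wires have a type $(u,v)$ with $u\in T$ and $v\notin T$. So all but at most $\eta kM$ of the $kM/r$ items in $\bigcup_{u\in T}I_u$ use only these $B$ elements. Allowing for the deletions, with probability $1-o(1)$,
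$$\mathrm{OPT}\ge(1-2r\eta)\frac{kM}r .$$

In the No case, suppose the conclusion of Lemma 3.2 holds, and let $X$ be feasible. All $r|X|$ wires at $X$ end in $U(X)$, so $r|X|\le d|U(X)|\le kM$. The lemma therefore applies to the subgraph on $X\cup U(X)$, and gives $r|X|<|X|+B+\gamma kM$. Hence
$$\mathrm{OPT}<\frac{kM}{r-1}\Bigl(\frac1d+\gamma\Bigr).$$

The ratio of the No bound to the Yes bound is at most $(\rho+2\gamma)/(1-2r\eta)<\rho+\varepsilon$. A $(\rho+\varepsilon)$-approximation would thus distinguish the two cases in randomized polynomial time. □

When item size is unrestricted, the reduction can be made deterministic. The case $d=2$ of the next statement is essentially the hardness result of [4].

**Theorem 3.4.** *Assume SSEH. For fixed $d\ge2$ and $\varepsilon>0$, it is NP-hard to approximate SUKP with frequency at most $d$ and unrestricted item size within $1/d+\varepsilon$, even with unit weights and profits.*

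*Proof.* Choose a rational $\eta>0$ with $5d\eta<\min\{\varepsilon,1/2\}$. The items are the vertices of $H$. The elements are the $ND^{d-1}$ walks with $d-1$ steps in $H$, and $S_v$ consists of the walks that visit $v$. Each element has frequency at most $d$. Use unit weights and profits, and set
$$B=(1+(d-1)\eta)\,kD^{d-1}.$$

In the Yes case, let $T$ be a set of $k$ vertices with expansion at most $\eta$. A walk that visits $T$ either starts there or enters $T$ from outside in one of its steps. Hence $W(T)\le B$ and $\mathrm{OPT}\ge k$.

In the No case, let $X$ be feasible with $|X|\le k$. Each vector $K^j\mathbf 1_X$ lies in $[0,1]^V$ and has coordinate sum $|X|$. Inclusion–exclusion over the $d$ positions of a walk, together with Lemma 3.1, gives
$$\frac{W(X)}{D^{d-1}}\ge d|X|-\sum_{1\le j<l\le d}\mathbf 1_X^\top K^{l-j}\mathbf 1_X\ge d|X|-9\binom d2\eta k .$$
Since $W(X)\le B$, it follows that $|X|\le(1/d+5d\eta)k<k$. In particular no set of size $k$ is feasible, and so no larger set is feasible. Therefore $\mathrm{OPT}<(1/d+\varepsilon)k$. □

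We close with a remark on running time. If only the factor $1/d$ is wanted, a greedy method close to that of [2] suffices. Run MAIN$(2)$ with ROUND replaced by the following rule. Order the residual items by nonincreasing $p_i/w(S_i)$, with items of weight zero first. Take the longest prefix for which $\sum_i w(S_i)$ is at most the residual budget $B'$.

Let $O$ and $Y$ be as in the proof of Theorem 2.4. In the residual instance $\sum_{i\in O\setminus Y}w(S_i)\le dB'$, so taking a $1/d$ fraction of each item of $O\setminus Y$ is feasible for the fractional knapsack problem with capacity $B'$. The prefix together with the next item, if there is one, thus has profit at least $P(O\setminus Y)/d$. Omitting that item costs at most $P(Y)/2\le(1-1/d)P(Y)$, so the recorded set has profit at least $\mathrm{OPT}/d$.
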